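# How Much Predictor Duplication Can Be Avoided? Nearly Tight Bounds for Second-Order Cone Formulations of a Doubly Sparse Penalty on Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalties that act on the neighborhoods of a predictor graph are often optimized by duplicating predictors. For $p$ nodes with degrees of order $d$, this gives a problem of size about $pd$. He, Ali and Darlington (2026) introduced the doubly sparse SGLIG penalty and sought to replace duplication by a projection. We determine, up to logarithmic factors, how far the size can be reduced on block-model random graphs with $\log^4p\le d\le p/2$, for any fixed mixing parameter in $(0,1)$. With high probability, SGLIG has a second-order cone formulation of size $O(p\sqrt{d\log p})$. For suitable group weights, every formulation by convex constraints of bounded dimension has size $\Omega(p\sqrt d/\log^{5/2}p)$, whatever auxiliary variables it uses. On bipartite random graphs with a 20/80 split, a bound $\Omega(p\sqrt d/\log^{9/2}p)$ holds for the standard square-root weights, and for every norm that approximates the penalty within a factor $1+p^{-5}$. In contrast, the earlier SRIG and DSRIG penalties have formulations of linear size on every graph.

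*Keywords:* Extended formulation, Graphical model, Latent group LASSO, Proximal methods

## 1 Introduction

In high-dimensional regression, a penalty is useful only if the resulting convex problem is of manageable size. The LASSO (Tibshirani, 1996) and the group LASSO (Yuan and Lin, 2006) can be written with a number of elementary constraints proportional to the number of predictors $p$. Overlapping groups are harder. The latent group LASSO (Jacob et al., 2009; Obozinski et al., 2011) is commonly fitted by making one copy of each predictor for every group that contains it. Villa et al. (2014) showed that a projection onto the dual ball makes these copies unnecessary.

Yu and Liu (2016) took the groups to be the neighborhoods of a predictor graph, which gives the SRIG model. Stephenson et al. (2019) added an $l_1$ term inside each neighborhood to obtain DSRIG, a relative of the penalty of Rao et al. (2013). He et al. (2026) then made the weight of the $l_1$ term depend on the size of the neighborhood. They called the result SGLIG, and proposed to fit it without duplication by projecting onto an intersection of $l_2$ and $l_\infty$ balls.

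We show that the modeling change and the computational aim of He et al. are in conflict. Making the $l_1$ weight depend on the degree forces part of the duplication to remain, and the ordinary fluctuation of degrees in a random graph is enough to cause this. Our objectives are to:

1. Give a formulation that needs one copy of a predictor for each distinct $l_1$ weight among its neighborhoods;
2. Prove that on block-model random graphs, for the least favorable group weights, no formulation by convex constraints of bounded dimension is smaller by more than a polylogarithmic factor; and
3. Extend the lower bound to the standard weights, and to very accurate approximations, in the bipartite scenario of He et al.

On dense random graphs the optimal size is $p^{3/2}$ up to logarithms, compared with $p^2$ for duplication and $p$ for DSRIG. We know of no earlier superlinear lower bound for these penalties.

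Section 2 reviews the penalties and earlier work on formulation size. Section 3 states the construction and the lower bounds, Section 4 applies them to five graph scenarios, and Section 5 discusses what remains open. The proofs are in Appendix A.

## 2 Background

### 2.1 Regularized Regression on a Predictor Graph

Let $G$ be an undirected graph on $\{1,\dots,p\}$. Let $\mathcal N_i$ consist of node $i$ and its neighbors, and put $d_i=|\mathcal N_i|$. We write $\|\cdot\|$ for the Euclidean norm and $x_+=\max(x,0)$. Given radii $r_i>0$ and thresholds $\xi_i\ge0$, define the norm

$$
\mathcal R(\beta)=\min\Big\{\sum_{i=1}^p \big(r_i\|V^{(i)}\|+\xi_i\|V^{(i)}\|_1\big):\ \sum_{i=1}^pV^{(i)}=\beta,\ \operatorname{supp}V^{(i)}\subseteq\mathcal N_i\Big\}.
$$

With group weights $\tau_i>0$, the three models are:

- SRIG: $r_i=\tau_i$ and $\xi_i=0$.
- DSRIG: $r_i=\tau_i$ and $\xi_i=\xi$, the same for all nodes.
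- SGLIG: $r_i=\alpha\tau_i$ and $\xi_i=(1-\alpha)\sqrt{d_i}$, with mixing parameter $\alpha\in(0,1)$.

The error bound of He et al. assumes $\tau_i\ge\sqrt{d_i}$. We call $\tau_i=\sqrt{d_i}$ the *standard weights*.

### 2.2 Proximal Projection

Let $K=\{z:\langle\beta,z\rangle\le\mathcal R(\beta)\text{ for all }\beta\}$ be the dual ball. By the Moreau decomposition, the proximal operator of $\lambda\mathcal R$ is the identity minus the projection onto $\lambda K$. The known dual descriptions of the latent group LASSO (Obozinski et al., 2011) and the sparse group LASSO (Ndiaye et al., 2016) combine to give

$$
K=\Big\{z\in\mathbb R^p:\ \sum_{j\in\mathcal N_i}(|z_j|-\xi_i)_+^2\le r_i^2,\quad i=1,\dots,p\Big\};\tag{1}
$$

see Appendix A.1. He et al. project instead onto a set of the form

$$
\{z:\ \|z_{\mathcal N_i}\|\le\tau_i^*,\ \|z_{\mathcal N_i}\|_\infty\le\xi_i^*,\quad i=1,\dots,p\}.\tag{2}
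$$

Their Lemma 1 identifies the dual ball with (2), taking $\tau_i^*$ and $\xi_i^*$ to be twice the $l_2$ and $l_1$ weights. This identification is incorrect. For $p=1$, the interval (1) has half-length $r_1+\xi_1$, whereas (2) has half-length $2\min(r_1,\xi_1)$. The question is whether some correct description is as economical as (2).

### 2.3 Extended Formulations

**Definition 1.** A *$q$-formulation of size $N$* of a set $P\subseteq\mathbb R^p$ is a representation

$$
P=\{A_0y:\ y\in\mathbb R^m,\ A_ky\in C_k\text{ for }k=1,\dots,N\},
$$

where $m$ is arbitrary, the maps $A_k$ are affine, and $C_1,\dots,C_N\subseteq\mathbb R^q$ are arbitrary convex sets. For a norm $\mathcal R$, let $\operatorname{size}_q(\mathcal R)$ be the least size of a $q$-formulation of either its unit ball or its dual ball, or $\infty$ if there is none.

Auxiliary variables and linear equations are free in this count. A second-order cone of dimension $m$ can be written with at most $m$ cones of dimension three (Ben-Tal and Nemirovski, 2001). Hence $\operatorname{size}_3$ is a lower bound on the total cone dimension of any second-order cone formulation. The definition also allows exponential cones, power cones, and epigraphs of arbitrary convex functions of a few variables.

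Predictor duplication gives a 3-formulation of size $O(\sum_id_i)$. The set (2) has a 2-formulation of size $2p$. It uses the constraint $\{z_j^2\le s_j,\ |z_j|\le\min_{i\in\mathcal N_j}\xi_i^*\}$ for each $j$, and $p$ linear inequalities in $s$.

Lower bounds on formulation size go back to Yannakakis (1991), whose factorization theorem was extended to convex cones by Gouveia et al. (2013). Goemans (2015) obtained a tight bound for the permutahedron by counting faces, and Fawzi and Safey El Din (2018) used algebraic degree. The closest work to ours concerns products of small cones. Fawzi and Parrilo (2013) proved exponential bounds for the cut polytope with semidefinite blocks of fixed size. Fawzi (2019), Averkov (2019) and Saunderson (2020) showed that certain cones have no finite formulation by small blocks. These four papers argue from the zero pattern of the slack function. We also use the rate at which the slack grows near its zeros.

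## 3 Methodology

### 3.1 Merging Duplicated Predictors

In (1), neighborhoods with the same threshold apply the same function to $z_j$, so they can share one copy of it.

**Theorem 3.1.** *For any graph, radii and thresholds, let $D_j$ be the number of distinct values of $\xi_i$ over $i\in\mathcal N_j$. Then $K$ has a 2-formulation of size $p+\sum_jD_j$, and a second-order cone formulation of total dimension $O(\sum_jD_j)$. In particular, SRIG and DSRIG satisfy $\operatorname{size}_2(\mathcal R)\le2p$.*

The construction is elementary, and for SRIG it is implicit in Obozinski et al. (2011) and Villa et al. (2014). Our main result is that it is nearly optimal for SGLIG on random graphs.

### 3.2 Theoretical Limits

We let $p\to\infty$ under the following assumptions.

- **(A1)** The nodes form a fixed number of classes, with sizes $(\gamma_s+o(1))p$ for fixed $\gamma_s>0$. Pairs of nodes are joined independently, with probability $b_{st}\,d/p$ for a pair from classes $s$ and $t$. Here $(b_{st})$ is a fixed nonzero symmetric matrix with entries in $[0,1]$.
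- **(A2)** The degree parameter $d=d(p)$ satisfies $\log^4p\le d\le p/2$.
- **(A3)** $\mathcal R$ is the SGLIG penalty with a fixed $\alpha\in(0,1)$.

Throughout, $c$ and $C$ denote positive constants that depend only on $\alpha$, $(\gamma_s)$ and $(b_{st})$. Their values may change from line to line.

**Theorem 3.2.** *Assume (A1)–(A3). With probability tending to one, the following statements hold.*

*(i) For all group weights, $\operatorname{size}_2(\mathcal R)\le Cp\sqrt{d\log p}$. A second-order cone formulation attains this order.*

*(ii) There are weights $\tau_i\ge\sqrt{d_i}$, depending on the graph, such that for every $q\ge1$,*

$$
\operatorname{size}_q(\mathcal R)\ge\frac{c\,p\sqrt d}{q^5\log^{5/2}p}.
$$

*(iii) Suppose that the model is bipartite, with $(\gamma_1,\gamma_2)=(1/5,4/5)$, $b_{12}=1$ and $b_{11}=b_{22}=0$, and that $\tau_i=\sqrt{d_i}$. Then for every $q\ge1$ and every norm $\mathcal R'$ with $\mathcal R\le\mathcal R'\le(1+p^{-5})\mathcal R$,*

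$$
\operatorname{size}_q(\mathcal R')\ge\frac{c\,p\sqrt d}{q^5\log^{9/2}p}.
$$

For fixed $q\ge2$, the optimal size in (ii) and (iii) is therefore the geometric mean of the number of nodes and the number of edges, up to logarithms.

The proof tests a formulation along the edges $(i,j)$ of the graph. We move $z_j$ past the threshold $\xi_i$ by a distance $h\asymp d^{-1/2}$, the spacing between distinct thresholds. This creates a slack of order $h^2$ in a valid inequality for neighborhood $i$, and the $N$ constraints must account for it. Up to logarithms there are $pd$ tests, and we show that one constraint accounts for a total slack of at most order $h$. This forces $N$ to be of order at least $pdh\asymp p\sqrt d$, again up to logarithms.

### 3.3 Approximate Formulations

Coarse approximations are cheap. For $0<\epsilon\le1$, round each SGLIG threshold up to an integer power of $1+\epsilon$. The resulting norm lies between $\mathcal R$ and $(1+\epsilon)\mathcal R$. Since all thresholds lie in $(1-\alpha)[1,\sqrt p]$, Theorem 3.1 gives it size $O(p\,\epsilon^{-1}\log p)$ on every graph. Theorem 3.2(iii), with $d=p/2$ and $\epsilon=p^{-5}$, shows that the factor $\epsilon^{-1}$ cannot be replaced by any fixed power of $\log(1/\epsilon)$.

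## 4 Graph Scenarios

He et al. generate their simulations from five graph structures. Keep their class proportions and edge probabilities, and let $p$ grow. The first four structures then satisfy (A1) and (A2) with $d$ proportional to $p$. The band graph has bounded degree. Table 1 gives the resulting sizes, where the linear lower bounds come from Lemma 1 below.

**Table 1.** Order of the formulation size for fixed $q\ge3$ and $\alpha\in(0,1)$, with high probability. The entries $p^{3/2}$ are up to logarithmic factors.

| Scenario | Duplication | SRIG and DSRIG, optimal | SGLIG, optimal | SGLIG weights |
|---|---|---|---|---|
| Two-class | $p^2$ | $p$ | $p^{3/2}$ | least favorable |
| Bipartite | $p^2$ | $p$ | $p^{3/2}$ | standard |
| Random | $p^2$ | $p$ | $p^{3/2}$ | least favorable |
| Blockwise | $p^2$ | $p$ | $p^{3/2}$ | least favorable |
| Band | $p$ | $p$ | $p$ | any |

In the first four rows, the set (2) therefore cannot be turned into the SGLIG dual ball by changing its radii, or by adding auxiliary variables and $O(p)$ convex constraints of bounded dimension.

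## 5 Conclusion

Predictor duplication can be removed entirely from SRIG and DSRIG. For SGLIG in the settings of Theorem 3.2(ii) and (iii), its size can be reduced by a factor of about $\sqrt d$, and constraints of bounded dimension allow no more than this up to logarithms. When formulation size matters, the $l_1$ weights should be restricted to a few distinct values.

These results concern formulations. They do not bound the time or memory of every algorithm, since an algorithm may treat a whole neighborhood as one high-dimensional constraint. They also do not cover large semidefinite constraints. Two questions remain open. The first is whether the standard weights are hard in every block model. The second is where the worst case over all graphs lies between $p^{3/2-o(1)}$ and $p^2$.

## Appendix A: Detailed Derivations

### A.1 The Dual Ball and Proof of Theorem 3.1

By the definition of $\mathcal R$, we have $z\in K$ if and only if $\langle V,z\rangle\le r_i\|V\|+\xi_i\|V\|_1$ for every $i$ and every $V$ supported in $\mathcal N_i$. The right side is the support function of the sum of the Euclidean ball of radius $r_i$ and the cube $[-\xi_i,\xi_i]^{\mathcal N_i}$. The condition therefore says that $z_{\mathcal N_i}$ is within distance $r_i$ of that cube, which is (1).

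For each $j$ and each distinct value $\xi\in\{\xi_i:i\in\mathcal N_j\}$, introduce a variable $s_{j,\xi}$. Since $j\in\mathcal N_i$ exactly when $i\in\mathcal N_j$, the set $K$ is the projection of

$$
(|z_j|-\xi)_+^2\le s_{j,\xi}\quad\text{for all }(j,\xi),\qquad\sum_{j\in\mathcal N_i}s_{j,\xi_i}\le r_i^2\quad\text{for all }i.
$$

This is a 2-formulation of size $\sum_jD_j+p$. A constraint of the first kind holds if and only if $t\ge z_j-\xi$, $t\ge-z_j-\xi$ and $t^2\le s_{j,\xi}$ for some $t$. This gives the second-order cone formulation. ∎

### A.2 Factorization of the Slack

The first lemma is a version of the factorization theorem of Yannakakis (1991) and Gouveia et al. (2013).

**Lemma 1.** *Suppose a norm has $\operatorname{size}_q=N<\infty$. Then there are maps $\chi_k$ on its unit ball and $\phi_k$ on its dual ball, with values in $\mathbb R^{q+1}$, such that*

$$
1-\langle\beta,z\rangle=\sum_{k=1}^N\langle\chi_k(\beta),\phi_k(z)\rangle
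$$

*and every term is nonnegative. In particular, $N\ge p/(q+1)$.*

*Proof.* The statement is symmetric in the two balls, so assume that the dual ball has the formulation. Let $Y$ be the set of feasible $y$. Replacing $C_k$ by $A_kY$ does not change $Y$. After this replacement, a relative interior point of $Y$ is mapped into the relative interior of every $C_k$ (Rockafellar, 1970, Theorem 6.6).

Fix $\beta$ in the unit ball. Minimize $1-\langle\beta,A_0y\rangle$ over $(y,c)\in\mathbb R^m\times\prod_kC_k$, subject to $c_k=A_ky$. The value is nonnegative. A convex program with affine constraints, finite value, and a feasible point in the relative interior of its domain has Lagrange multipliers (Rockafellar, 1970, Theorem 28.2). So there are $\mu_k\in\mathbb R^q$ with

$$
1-\langle\beta,A_0y\rangle+\sum_k\langle\mu_k,c_k-A_ky\rangle\ge0\qquad\text{for all }y\in\mathbb R^m,\ c_k\in C_k.
$$

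The left side is affine in $y$ and bounded below, so it does not depend on $y$. It thus equals $\nu+\sum_k\langle\mu_k,c_k\rangle$ for a constant $\nu$. Since this is nonnegative on a product set, we can split $\nu=\sum_k\nu_k$ with $\nu_k+\langle\mu_k,\cdot\rangle\ge0$ on $C_k$.

Take $\chi_k(\beta)=(\nu_k,\mu_k)$ and $\phi_k(z)=(1,A_ky(z))$, where $y(z)\in Y$ is any preimage of $z$. The last claim follows by comparing ranks. ∎

### A.3 Low-Dimensional Spaces of Functions

The next lemma is the main analytic step. It says that functions from a low-dimensional space, if dominated by the squared distance to a point, cannot typically attain that bound in many coordinate directions. No continuity or measurability of the functions is assumed. The proof bounds the Fisher information of a family of distributions of the kind used, for another purpose, by Hardt and Talwar (2010).

**Lemma 2.** *Let $Q\subset\mathbb R^J$ be an axis-parallel cube of side $L$, let $0<h,\eta\le1$, and let $W$ be a linear space of bounded functions on $Q$ with $\dim W\le\rho$. There are measurable functions $\Gamma_j:Q\to[0,\infty]$, $j\in J$, with the following properties.*

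*(a) For $w$ uniform on $Q$, $\ \sum_j\mathbb E\,\Gamma_j(w)\le5120\,\rho^3hL\log_2(2/\eta)$.*

*(b) Let $x,y\in Q$ agree with $w\in Q$ outside coordinate $j$, with $\|x-y\|\le h$. If $f\in W$ satisfies $|f(u)|\le\|u-x\|^2+\eta$ for all $u\in Q$, then $|f(y)|\le\max\{32\rho\eta,\ \Gamma_j(w)\}$.*

*Proof.* We may assume $\dim W=\rho\ge1$. Fix $\delta\ge\sqrt\eta$, and for $x\in Q$ define a norm on $W$ by

$$
\|g\|_x=\sup_{u\in Q}\frac{|g(u)|}{(\delta+\|u-x\|)^2}.
$$

The triangle inequality gives $\|g\|_{x'}\le e^{2\|x-x'\|/\delta}\|g\|_x$. Fix a Lebesgue measure on $W$, and put

$$
Z(x)=\int_We^{-\|g\|_x}\,dg,\qquad\psi(x,g)=\big(e^{-\|g\|_x}/Z(x)\big)^{1/2}.
$$

Let $P_x$ be the distribution with density $\psi(x,\cdot)^2$. Under $P_x$, the variable $\|g\|_x$ has a Gamma distribution with mean $\rho$ and second moment $\rho(\rho+1)$.

*Step 1: the distributions vary slowly.* For $g\ne0$, the function $x\mapsto\log\|g\|_x$ is $(2/\delta)$-Lipschitz. By scaling, $\log Z$ is $(2\rho/\delta)$-Lipschitz. So $\psi(\cdot,g)$ is Lipschitz on $Q$, and for almost every $x$,

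$$
\|\nabla_x\psi(x,g)\|\le\delta^{-1}(\|g\|_x+\rho)\,\psi(x,g).
$$

The square of the right side has integral $(4\rho^2+\rho)/\delta^2\le5\rho^2/\delta^2$ over $W$.

Let $\mathcal E_j^\delta(w)$ be the integral of $\int_W(\partial_j\psi)^2dg$ along the segment of $Q$ through $w$ in direction $j$, with $\partial_j\psi$ set to zero where it does not exist. Fubini's theorem gives

$$
\sum_j\mathbb E\,\mathcal E_j^\delta(w)\le5L\rho^2/\delta^2.\tag{3}
$$

For $x,y$ as in (b), the Cauchy–Schwarz inequality gives

$$
\int_W(\psi(x,g)-\psi(y,g))^2\,dg\le h\,\mathcal E_j^\delta(w).\tag{4}
$$

*Step 2: a large value of $f(y)$ separates $P_x$ from $P_y$.* Let $f$ be as in (b), so that $\|f\|_x\le1$. Suppose $|f(y)|>32\rho\delta^2$, so that $\|f\|_y>32\rho$.

Put $B=\{g:\|g\|_y\le16\rho\}$. Markov's inequality gives $P_y(B^c)\le1/16$. The translate $B+f$ is disjoint from $B$, and $P_x(B+f)\ge e^{-1}P_x(B)$. Hence $P_x(B^c)\ge1/(1+e)>1/4$. By the triangle inequality in $L^2(B^c)$, the left side of (4) is at least $(1/2-1/4)^2$. Thus

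$$
|f(y)|>32\rho\delta^2\quad\Longrightarrow\quad16h\,\mathcal E_j^\delta(w)\ge1.\tag{5}
$$

*Step 3: summing over scales.* Let $\Delta$ be the set of $\delta\in(0,1]$ with $\delta^2=2^l\eta$ for an integer $l\ge0$. Define

$$
\Gamma_j=1024\,\rho h\sum_{\delta\in\Delta}\delta^2\mathcal E_j^\delta.
$$

Part (a) follows from (3), because $|\Delta|\le\log_2(2/\eta)$. For (b), suppose $|f(y)|>32\rho\eta$. Since $|f(y)|\le2$, some $\delta\in\Delta$ satisfies $32\rho\delta^2<|f(y)|\le64\rho\delta^2$. By (5),

$$
|f(y)|\le64\rho\delta^2\cdot16h\,\mathcal E_j^\delta(w)\le\Gamma_j(w).\qquad∎
$$

### A.4 Properties of the Random Graph

From now on, assume (A1)–(A3) and take $p$ large. Choose two classes, possibly equal, with $b_{st}>0$, and put $\pi=b_{st}d/p\le1/2$. Before drawing the graph, fix disjoint sets $I$ in the first of these classes and $J,J'$ in the second, as follows.

- For part (ii), take $|I|=|J|=\lfloor p\min_s\gamma_s/5\rfloor$ and $|J'|=2|I|$.
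- For part (iii), let $I$ be the whole larger class, and take $|J|=|J'|=\lfloor p/\log^2p\rfloor$.

Property (G4) below adapts the counting method for the minrank of random graphs (Golovnev et al., 2018; Alon et al., 2020).

**Lemma 3.** *With probability tending to one:*

- **(G1)** *$|d_i-\mathbb Ed_i|\le C\sqrt{d\log p}$ for every node $i$.*
- **(G2)** *Uniformly in $i\in I$, node $i$ has $(1+o(1))\pi|J|$ neighbors in $J$ and $(1+o(1))\pi|J'|$ neighbors in $J'$.*
- **(G3)** *For every $j\in J$ and every integer $m$, at most $C\sqrt d$ neighbors $i\in I$ of $j$ have $d_i=m$.*
- **(G4)** *Let $\rho\ge1$ be any integer and $M=\lceil24\rho^2\log p\rceil$. There are no distinct $i_1,\dots,i_M\in I$, distinct $j_1,\dots,j_M\in J$ and nonnegative $M\times M$ matrix $A$ of rank at most $\rho$ such that $A_{ss}>\rho$ for all $s$, and $A_{st}\le1$ whenever $i_s$ and $j_t$ are not adjacent.*
- **(G5)** *In the setting of part (ii), the $I\times J'$ adjacency matrix has full row rank.*

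*Proof.* Properties (G1) and (G2) follow from Chernoff's bound and a union bound, since $\pi|J|\ge c\log^2p$.

For (G3), let $U$ be the class containing $J$, with the nodes of $I$ removed. Then $|U|\ge cp$. Condition on the status of all pairs other than those between $I$ and $U$. The events $\{i\text{ is adjacent to }j,\ d_i=m\}$, for $i\in I$, are then independent. Each has probability at most $C\pi/\sqrt d$, because every atom of $\operatorname{Bin}(|U|-1,\pi)$ has mass at most $C/\sqrt d$. The expected number that occur is at most $C\sqrt d$. Since $\sqrt d\ge\log^2p$, Chernoff's bound and a union bound over $j$ and $m$ give (G3).

For (G4), we may assume $M\le p$. Given such a matrix $A$, let $S=\{(s,t):A_{st}>1\}$. Any $\rho+1$ indices include an off-diagonal pair in $S$. Otherwise the corresponding principal submatrix would be strictly diagonally dominant, and hence nonsingular. Turán's theorem then gives at least $M(M/\rho-1)/2$ off-diagonal pairs in $S$. Counting the diagonal as well, $|S|\ge M^2/(2\rho)$.

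Warren (1968) proved that $m\ge n$ real polynomials of degree at most two in $n$ variables have at most $(8em/n)^n$ strict sign patterns. The numbers $A_{st}-1$ are $M^2$ such polynomials in the $2M\rho$ entries of a rank factorization. Multiplying $A$ by a number slightly below one makes every sign strict without changing $S$. So at most $(4eM/\rho)^{2M\rho}\le p^{4M\rho}$ sets $S$ can occur.

Every pair in $S$ must correspond to an edge, and there are at most $p^{2M}$ choices of the nodes. The failure probability for this $\rho$ is therefore at most

$$
p^{2M}\,p^{4M\rho}\,2^{-M^2/(2\rho)}\le p^{-2M\rho}.
$$

The sum over $\rho$ tends to zero.

For (G5) we use the argument of Odlyzko (1988). A vector in a fixed subspace of dimension less than $|I|$ is determined by a fixed set of fewer than $|I|$ of its $2|I|$ coordinates. So each row lies in the span of the preceding rows with probability at most $(1-\pi)^{|I|}\le e^{-cd}$. A union bound finishes the proof. ∎

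### A.5 A Family of Points in the Dual Ball

Fix a graph with the properties in Lemma 3. Let $\bar d=\mathbb Ed_i$ for $i\in I$, so that $\bar d\asymp d$. Put

$$
\bar\xi=(1-\alpha)\sqrt{\bar d},\qquad h=\frac{1-\alpha}{3\sqrt{\bar d}},\qquad\eta=p^{-7/2}.
$$

By (G1), there is $\Lambda=C\sqrt{\log p}\ge1$ with $|\xi_i-\bar\xi|\le\Lambda$ for all $i\in I$. Also $d_i\le2\bar d$ on $I$, so distinct thresholds in $I$ differ by at least $h$. Let

$$
Q=[\bar\xi-2\Lambda,\ \bar\xi+2\Lambda]^J.
$$

This cube lies in the positive orthant, because $\bar\xi\ge c\log^2p$. For $i\in I$ and $u\in Q$, define

$$
v_i(u)=\big((u_j-\xi_i)_+\big)_{j\in J\cap\mathcal N_i}.
$$

We now extend every $u\in Q$ to a point of $K$ at which all constraints indexed by $I$ are nearly tight. Given a map $z:Q\to\mathbb R^p$, let $g_i(u)\in\mathbb R^p$ have entries $(z_l(u)-\xi_i)_+$ for $l\in\mathcal N_i$, and zero elsewhere.

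**Lemma 4.** *In the setting of part (iii), and for suitable weights $\tau_i\ge\sqrt{d_i}$ in the setting of part (ii), there is a map $z:Q\to K$ such that for all $i\in I$ and $u,w\in Q$:*

- **(P1)** *$z_j(u)=u_j$ for $j\in J$. Every other coordinate in $\mathcal N_i$ is either constant on $Q$ or at least $\xi_i$ throughout $Q$.*
- **(P2)** *$r_i^2-\eta/4\le\|g_i(u)\|^2\le r_i^2$.*
- **(P3)** *$\|g_i(u)-g_i(w)\|^2\le2\|v_i(u)-v_i(w)\|^2+\eta/2$.*

*Proof.* For $i\in I$ write $n_i=|\mathcal N_i\cap J'|$, which is positive by (G2). Both constructions have nonnegative coordinates, so (P2) implies the constraints of (1) indexed by $I$.

*Setting of part (ii).* Keep the graph fixed and let $T$ be large. Choose $\tau_i=r_i/\alpha$, where

$$
r_i=\sqrt{n_i}\,(T-\xi_i)\quad(i\in I),\qquad r_i=2T\sqrt p\quad(i\notin I).
$$

By (G5), the equations

$$
\sum_{l\in\mathcal N_i\cap J'}\zeta_l=-\frac{\|v_i(u)\|^2+\eta/4}{2(T-\xi_i)},\qquad i\in I,
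$$

have a minimum-norm solution $\zeta(u)\in\mathbb R^{J'}$. It tends to zero uniformly on $Q$ as $T\to\infty$. Let $z(u)$ equal $u$ on $J$, equal $T+\zeta_l(u)$ at $l\in J'$, and vanish elsewhere. Expanding the squares gives, for large $T$,

$$
\|g_i(u)\|^2=r_i^2-\eta/4+\sum_{l\in\mathcal N_i\cap J'}\zeta_l(u)^2.
$$

Moreover, $\|g_i(u)-g_i(w)\|^2\le\|v_i(u)-v_i(w)\|^2+\|\zeta(u)-\zeta(w)\|^2$. So (P1)–(P3) hold for large $T$, and so does $\tau_i\ge\sqrt{d_i}$. The constraints with $i\notin I$ hold because $\|z(u)\|\le2T\sqrt p$.

*Setting of part (iii).* Put $\omega=\frac12\min(\alpha,1-\alpha)$ and

$$
T=\bar\xi+\sqrt{\frac{(\alpha^2-\omega^2)\bar d}{\pi|J'|}}.
$$

Then $T-\bar\xi\asymp\log p$, which is of larger order than $\Lambda$ and of smaller order than $\bar\xi$. Since $r_i^2=\alpha^2d_i$, properties (G1) and (G2) give, uniformly in $i\in I$ and $u\in Q$,

$$
a_i:=r_i^2-n_i(T-\xi_i)^2=(\omega^2+o(1))\bar d,\qquad\|v_i(u)\|^2\le18\Lambda^2\pi|J|=O(d/\log p).
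$$

In particular, $\|v_i(u)\|^2\le a_i/2$. Let $z(u)$ equal $u$ on $J$, equal $T$ on $J'$, and vanish on the rest of the smaller class. For $i\in I$, set

$$
z_i(u)=\xi_i+\sqrt{a_i-\|v_i(u)\|^2}.
$$

There are no edges inside $I$, so (P1) holds and $\|g_i(u)\|=r_i$. The function $v\mapsto\sqrt{a_i-\|v\|^2}$ is 1-Lipschitz on the ball $\|v\|^2\le a_i/2$, which gives (P3).

Finally, every coordinate of $z(u)$ is at most $(3/2+o(1))\bar\xi$. A node $l\notin I$ has $d_l=(4+o(1))\bar d$, and hence $\xi_l=(2+o(1))\bar\xi$. The left side of its constraint in (1) is therefore zero. ∎

For $i\in I$ and $u,w\in Q$, define

$$
\Phi_i(u,w)=\|v_i(u)-v_i(w)\|^2+\sum_{j\in J\cap\mathcal N_i}(w_j-\xi_i)_+(\xi_i-u_j)_+.
$$

Coordinate $j$ contributes at most $(u_j-w_j)^2$. This is clear unless $u_j<\xi_i<w_j$, and in that case the contribution is $(w_j-\xi_i)(w_j-u_j)$. Since $\Phi_i$ depends on $w$ only through $v_i(w)$,

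$$
\Phi_i(u,w)\le\|u-x\|^2\qquad\text{whenever }x\in Q\text{ and }v_i(x)=v_i(w).\tag{6}
$$

In particular, $\Phi_i(u,w)=0$ if $v_i(u)=v_i(w)$.

In part (ii), use the weights of Lemma 4 and put $\mathcal R'=\mathcal R$ and $\epsilon=0$. In part (iii), let $\mathcal R'$ be the given norm and put $\epsilon=p^{-5}$.

**Lemma 5.** *Let $N=\operatorname{size}_q(\mathcal R')<\infty$ and $\rho=q+1$. There are linear spaces $W_1,\dots,W_N$ of bounded functions on $Q$, each of dimension at most $\rho$, and nonnegative functions $f_{k,i,w}\in W_k$ such that, for all $i\in I$ and $u,w\in Q$,*

$$
\tfrac12\|v_i(u)-v_i(w)\|^2\le\sum_{k=1}^Nf_{k,i,w}(u)\le\Phi_i(u,w)+\eta.\tag{7}
$$

*Proof.* Put $H_i(w)=\xi_i\|g_i(w)\|_1+r_i^2$. The vector $g_i(w)$ is supported in $\mathcal N_i$, so (P2) gives $\mathcal R(g_i(w))\le H_i(w)$. Using $z_l=\xi_i+(z_l-\xi_i)_+-(\xi_i-z_l)_+$ and (P1), we find

$$
H_i(w)-\langle g_i(w),z(u)\rangle=r_i^2-\langle g_i(w),g_i(u)\rangle+\sum_{j\in J\cap\mathcal N_i}(w_j-\xi_i)_+(\xi_i-u_j)_+.\tag{8}
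$$

By (P2), the quantity $r_i^2-\langle g_i(w),g_i(u)\rangle$ exceeds $\frac12\|g_i(u)-g_i(w)\|^2$ by a number in $[0,\eta/4]$. By (P1) and (P3), the expression (8) therefore lies between $\frac12\|v_i(u)-v_i(w)\|^2$ and $\Phi_i(u,w)+\eta/2$.

The point $z(u)$ is in the dual ball of $\mathcal R'$, and $\beta_{i,w}=g_i(w)/((1+\epsilon)H_i(w))$ is in its unit ball. Apply Lemma 1 to $\mathcal R'$ and set

$$
f_{k,i,w}(u)=(1+\epsilon)H_i(w)\,\langle\chi_k(\beta_{i,w}),\phi_k(z(u))\rangle.
$$

The sum over $k$ equals (8) plus $\epsilon H_i(w)$. In part (iii) we have $H_i(w)\le\xi_i\sqrt{d_i}\,r_i+r_i^2\le d_i^{3/2}\le p^{3/2}/2$. So $0\le\epsilon H_i(w)\le\eta/2$ in both parts, which proves (7).

Let $W_k$ be the span of the functions $f_{k,i,w}$ over all $i$ and $w$. These are bounded by (7), and they are linear combinations of the $\rho$ coordinates of $\phi_k(z(\cdot))$. ∎

### A.6 Proof of Theorem 3.2

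By (G1), the graph has at most $C\sqrt{d\log p}$ distinct degrees. Part (i) follows from Theorem 3.1.

For parts (ii) and (iii), it suffices to prove that $N=\operatorname{size}_q(\mathcal R')$ satisfies

$$
N\ge\frac{c\,|J|\sqrt d}{\rho^5\log^{5/2}p},\qquad\rho=q+1.\tag{9}
$$

We may assume $N\le p^{3/2}/\log^2p$ and $\rho\le p^{3/10}$, since otherwise (9) is immediate. Put $\theta=p\eta=p^{-5/2}$. Since $h^2\ge c/p$, for large $p$ we have

$$
N\theta\le h^2/4,\qquad32\rho\eta\le\theta,\qquad\eta\le h^2.\tag{10}
$$

**Step 1: choice of a base point.** Apply Lemma 2 to each space $W_k$ of Lemma 5, with $L=4\Lambda$. This gives functions $\Gamma_{kj}$ with

$$
\mathbb E\sum_{k,j}\Gamma_{kj}(w)\le CN\rho^3h\log^{3/2}p.
$$

By (G2), the number $e_0$ of edges between $I$ and $J$ is at least $c|J|d$. Let $\mathcal H(w)$ be the set of these edges $(i,j)$ for which $w_j\le\bar\xi-\Lambda$. Then $|\mathcal H(w)|\le e_0$ and $\mathbb E|\mathcal H(w)|=e_0/4$. Hence $|\mathcal H(w)|\ge e_0/8$ with probability at least $1/7$.

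By Markov's inequality, $\sum_{k,j}\Gamma_{kj}(w)$ exceeds eight times its mean with probability at most $1/8$. We can therefore fix $w\in Q$ such that, with $\mathcal H=\mathcal H(w)$,

$$
|\mathcal H|\ge c|J|d,\qquad\sum_{k,j}\Gamma_{kj}(w)\le CN\rho^3h\log^{3/2}p.\tag{11}
$$

From now on, write $f_{k,i}=f_{k,i,w}$.

**Step 2: one test for each edge.** For $(i,j)\in\mathcal H$, let $x^{ij}$ and $y^{ij}$ be obtained from $w$ by setting coordinate $j$ to $\xi_i$ and to $\xi_i+h$, respectively. Both points lie in $Q$. Since $w_j\le\xi_i$, we have $v_i(x^{ij})=v_i(w)$. So (6) and (7) give

$$
0\le f_{k,i}(u)\le\|u-x^{ij}\|^2+\eta\qquad\text{for all }u\in Q.\tag{12}
$$

Put $m_k(i,j)=f_{k,i}(y^{ij})$. By (7), (10) and (12),

$$
\sum_km_k(i,j)\ge h^2/2,\qquad m_k(i,j)\le2h^2.
$$

Let $\mathcal H_k$ be the set of edges in $\mathcal H$ with $m_k(i,j)>\theta$. For each edge, the terms that are at most $\theta$ sum to at most $h^2/4$, by (10). Hence

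$$
|\mathcal H|\,h^2/4\le\sum_{k=1}^N\ \sum_{(i,j)\in\mathcal H_k}m_k(i,j).\tag{13}
$$

**Step 3: few nodes cover $\mathcal H_k$.** Let $M=\lceil24\rho^2\log p\rceil$. Suppose that $\mathcal H_k$ contains a matching $(i_s,j_s)$, $s=1,\dots,M$. The matrix

$$
A_{st}=f_{k,i_s}(y^{i_tj_t})/\eta
$$

is nonnegative and has rank at most $\dim W_k\le\rho$. Its diagonal entries exceed $p\ge\rho$. If $i_s$ and $j_t$ are not adjacent, then $v_{i_s}(y^{i_tj_t})=v_{i_s}(w)$, so $A_{st}\le1$ by (6) and (7). This contradicts (G4).

The endpoints of a maximal matching therefore cover $\mathcal H_k$ with at most $M$ nodes of $I$ and at most $M$ nodes of $J$.

**Step 4: the contribution of a node of $I$.** If $(i,j)\in\mathcal H_k$, then $m_k(i,j)>32\rho\eta$ by (10). Lemma 2(b) applies because of (12), and gives $m_k(i,j)\le\Gamma_{kj}(w)$. So for each $i\in I$,

$$
\sum_{j:\,(i,j)\in\mathcal H_k}m_k(i,j)\le\sum_{j\in J}\Gamma_{kj}(w).\tag{14}
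$$

**Step 5: the contribution of a node of $J$.** Fix $j\in J$. Suppose that $(i_1,j),\dots,(i_n,j)\in\mathcal H_k$ with $\xi_{i_1}<\dots<\xi_{i_n}$. By (G1), $n\le p/2$. We bound $n$ by a volume argument, in the spirit of the bound on the eluder dimension of a linear class (Russo and Van Roy, 2013).

The matrix $F_{st}=f_{k,i_s}(y^{i_tj})$ has rank at most $\rho$. By (6) and (7), its entries lie between $0$ and $16\Lambda^2+\eta\le p$. Its diagonal entries exceed $\theta$. If $t<s$, then $\xi_{i_t}+h\le\xi_{i_s}$, so $v_{i_s}(y^{i_tj})=v_{i_s}(w)$ and $F_{st}\le\eta$.

Consider the $2^n$ sums of subsets of the columns of $F$. Each has $l_\infty$ norm at most $p^2$. For two distinct subsets, let $s$ be the largest index in their symmetric difference. The two sums differ in coordinate $s$ by more than $\theta-n\eta\ge\theta/2$. So the $l_\infty$ balls of radius $\theta/4$ around these sums are disjoint. Comparing volumes within the column space gives

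$$
2^n\le(1+4p^2/\theta)^\rho,
$$

and hence $n\le C\rho\log p$.

By (G3), each threshold is shared by at most $C\sqrt d$ neighbors of $j$ in $I$. Each edge contributes at most $2h^2$, and $h\sqrt d\le C$. Therefore

$$
\sum_{i:\,(i,j)\in\mathcal H_k}m_k(i,j)\le C\rho h\log p.\tag{15}
$$

**Step 6: summation.** Sum (14) and (15) over the cover from Step 3, and then over $k$. With (11) and (13), this gives

$$
c|J|d\,h^2\le M\sum_{k,j}\Gamma_{kj}(w)+CNM\rho h\log p\le CN\rho^5h\log^{5/2}p.
$$

Since $dh\ge c\sqrt d$, this proves (9). Finally, $\rho\le2q$, while $|J|\ge cp$ in part (ii) and $|J|\ge cp/\log^2p$ in part (iii). Both lower bounds follow. ∎
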